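\documentclass[a4paper,11pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\hh}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Sample Complexity Bound\\ for Subspace Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis estimates the span of a distribution from samples.
Rudi, Canas and Rosasco bounded the error of this estimate in a family of weighted
Schatten metrics, uniformly in the number of components. Their proof rests on a
non-commutative Bernstein inequality, hence on Lieb's concavity theorem, and on the
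Cordes inequality. We prove their theorem, with the same hypotheses and constants,
without these results or any other matrix concentration or trace inequality.
The probabilistic step is a moment recursion that follows from Cauchy--Schwarz,
because each term in the $j$-th power of an independent sum involves at most $j$
samples. The argument works directly in infinite dimension and bounds every singular
value of the error.
\end{abstract}

\section{Introduction}

In subspace learning one observes independent samples from a distribution on a Hilbert
space and tries to recover the closed linear span of its support. The standard estimator
is principal component analysis (PCA). Applied in a feature space, it underlies kernel
PCA \citep{ssm} and spectral support estimation \citep{drt}.

Early guarantees for kernel PCA concerned the reconstruction error \citep{swck,bbz}.
The main theorem of \citet[Theorem~3.1]{rcr} covers a two-parameter family of metrics
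and all truncation levels, assuming only that the data are bounded. Its proof compares
the regularized empirical and true covariances by an intrinsic-dimension operator
Bernstein inequality \citep{minsker,tropp15}, and passes to fractional powers by the
Cordes inequality. Most of the difficulty lies in the first of these imported results.

We keep the idea of comparing regularized covariances and remove both imports.
For the comparison, we observe that multiplication by an independent sum cannot greatly
increase the $L^2$ norm of a function whose terms each involve few samples. This point of
view is closest to the operator methods of \citet{heidary} and \citet{bknpw}; here it
needs only conditional expectations. For the passage to the metrics, we bound each
singular value of the error by the smaller of two numbers. Besides the spectral theorem
and the min--max principle, the tools are the Cauchy--Schwarz, Markov and scalar Jensen
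inequalities.

Section~\ref{sec:def} fixes the setting. The theorem is stated in
Section~\ref{sec:main} and proved in full in Section~\ref{sec:proofs}. Two special cases
follow (Sec.~\ref{sec:apps}), and then a comparison with earlier proofs
(Sec.~\ref{sec:disc}).

\section{Problem definition and notation}\label{sec:def}

Let $\rho$ be a probability measure supported in the unit ball of a separable Hilbert
space $\hh$, let $S_\rho$ be the closed span of its support, and let $x_1,\dots,x_n$ be
independent samples from $\rho$. We discard the null event that some sample lies outside
the support.

The orthogonal projection onto a closed subspace $S$ is $P_S$, and $A\preceq B$ means
that $B-A$ is positive semidefinite. For compact $A$, the singular values
$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are listed with multiplicity and padded with zeros.
Their $\ell^p$ norm, possibly infinite, is the Schatten norm $\|A\|_p$; thus
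$\|A\|_\infty$ is the operator norm and $\|A\|_2$ the Hilbert--Schmidt norm. By the
min--max principle, for compact $A,B\succeq0$ and $c\ge0$,
\begin{equation}\label{eq:minmax}
 A\preceq B+cI\quad\Longrightarrow\quad \sigma_j(A)\le\sigma_j(B)+c
 \quad\text{for all }j.
\end{equation}

\subsection{Subspace estimates}

The covariance and the empirical covariance are
\[
 C=\E_{x\sim\rho}\,x\otimes x,\qquad C_n=\frac1n\sum_{i=1}^n x_i\otimes x_i .
\]
Both are positive semidefinite with trace at most one. We abbreviate
$\sigma_j=\sigma_j(C)$. The $k$-truncated PCA estimate $\hat S_n^k$ is the span of the top
$k$ eigenvectors of $C_n$, omitting those with eigenvalue zero and breaking ties
arbitrarily. We use only that $\hat S_n^k\subseteq S_\rho$ and that
\begin{equation}\label{eq:pca}
 \scal{u}{C_nu}\le\sigma_{k+1}(C_n)\qquad\text{for every unit vector }u\perp\hat S_n^k .
\end{equation}

\subsection{Performance criteria}

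Following \citet{rcr}, the error is measured by
\[
 d_{\alpha,p}(U,V)=\|(P_U-P_V)C^\alpha\|_p,
 \qquad 0\le\alpha\le\tfrac12,\quad 1\le p\le\infty .
\]
In particular, $d_{1/2,2}(S_\rho,\hat S_n^k)^2$ is the reconstruction error
$\E_{x\sim\rho}\|x-P_{\hat S_n^k}x\|_\hh^2$.

\section{Main results}\label{sec:main}

Fix $n>3$ and $0<\delta<1$, and set
\[
 \beta=\log\frac n\delta>1,\qquad
 t_k=\max\Big\{\sigma_k,\frac{9\beta}n\Big\},\qquad
 \theta_k=3\sigma_{k+1}+\frac{40\beta}n .
\]
Inequality~\eqref{eq:main} below is Theorem~3.1 of \citet{rcr}. We derive it from the
slightly sharper inequality~\eqref{eq:sharp}.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, simultaneously for all $1\le k\le n$,
$0\le\alpha\le\frac12$ and $1\le p\le\infty$,
\begin{equation}\label{eq:main}
 d_{\alpha,p}(S_\rho,\hat S_n^k)\le
 3\,t_k^\alpha\,\big\|C^\alpha(C+t_kI)^{-\alpha}\big\|_p .
\end{equation}
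On the same event, whenever $\alpha>0$,
\begin{equation}\label{eq:sharp}
 d_{\alpha,p}(S_\rho,\hat S_n^k)\le
 \big\|\big(\min\{\sigma_j,\theta_k\}^\alpha\big)_{j\ge1}\big\|_{\ell^p}.
\end{equation}
\end{theorem}

An upper bound on the spectrum turns this into an explicit rate.

\begin{corollary}[Polynomial eigenvalue decay]\label{cor:decay}
Suppose that $\sigma_j\le Qj^{-r}$ for all $j$, where $r>1$. On the event of
Theorem~\ref{thm:main}, if $p<\infty$ and $r\alpha p>1$, then for all $1\le k\le n$,
\[
 d_{\alpha,p}(S_\rho,\hat S_n^k)\le
 \Big(\frac{r\alpha p\,Q^{1/r}}{r\alpha p-1}\Big)^{1/p}
 \Big(\frac{3Q}{k^r}+\frac{40\beta}n\Big)^{\alpha-\frac1{rp}} .
\]
\end{corollary}

The bound falls like $k^{-r\alpha+1/p}$ until $k$ is of order $(n/\beta)^{1/r}$, and then
levels off at order $(\beta/n)^{\alpha-1/(rp)}$. These are the rates of
\citet[Theorem~3.2 and Corollary~3.3]{rcr}, with a different prefactor.

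\subsection{Proofs}\label{sec:proofs}

Put $\tau=20\beta/n$. The event in Theorem~\ref{thm:main} will be
\begin{equation}\label{eq:event}
 C\ \preceq\ 2C_n+\tau I\ \preceq\ 3C+2\tau I ,
\end{equation}
which does not involve $k$, $\alpha$ or $p$. We first show that it controls the error,
and then that it is likely.

\begin{lemma}[Deterministic part]\label{lem:det}
Assume \eqref{eq:event}. Let $1\le k\le n$, $0<\alpha\le\frac12$ and
$R=P_{S_\rho}-P_{\hat S_n^k}$. Then
$\sigma_j(RC^\alpha)\le\min\{\sigma_j,\theta_k\}^\alpha$ for every $j$.
\end{lemma}

\begin{proof}
As $\hat S_n^k\subseteq S_\rho$, the operator $R$ is an orthogonal projection. Hence
$C^\alpha RC^\alpha\preceq C^{2\alpha}$, and \eqref{eq:minmax} gives
$\sigma_j(RC^\alpha)\le\sigma_j^\alpha$.

A unit vector $u$ in the range of $R$ is orthogonal to $\hat S_n^k$. By
\eqref{eq:event}, \eqref{eq:pca} and \eqref{eq:minmax},
\[
 \scal u{Cu}\le2\sigma_{k+1}(C_n)+\tau\le3\sigma_{k+1}+2\tau=\theta_k .
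\]
Expand $u$ in an eigenbasis of $C$. Jensen's inequality for the concave function
$s\mapsto s^{2\alpha}$ gives
$\|C^\alpha u\|_\hh^2\le\scal u{Cu}^{2\alpha}\le\theta_k^{2\alpha}$. Therefore
$\sigma_j(RC^\alpha)\le\|C^\alpha R\|_\infty\le\theta_k^\alpha$.
\end{proof}

For the random part, let $L^2$ be the Hilbert space of square-integrable functions of
$(x_1,\dots,x_n)$ with values in the Hilbert--Schmidt operators on $\hh$. In the next two
lemmas, inner products and norms without a subscript are those of $L^2$:
\[
 \scal fg=\E\tr(f^*g),\qquad \|f\|^2=\E\|f\|_2^2 .
\]
Let $E_i$ denote integration over $x_i$ alone, and let $D_if=f-E_if$. By Fubini's theorem,
the $E_i$ and $D_i$ are commuting orthogonal projections on $L^2$. Say that $f$ has
\emph{degree at most $j$} if it is a finite sum of elements of $L^2$, each depending on at
most $j$ samples. The following fact is classical \citep{hoeffding,es}.

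\begin{lemma}[Low degree]\label{lem:deg}
If $f$ has degree at most $j$, then $\sum_{i=1}^n\|D_if\|^2\le j\|f\|^2$.
\end{lemma}

\begin{proof}
Expanding $f=\prod_i(D_i+E_i)f$ writes $f$ as the sum of the mutually orthogonal functions
$f_J=\prod_{i\in J}D_i\prod_{i\notin J}E_i\,f$, for $J\subseteq\{1,\dots,n\}$. If $|J|>j$,
each summand of $f$ omits some $x_i$ with $i\in J$ and is annihilated by that $D_i$, so
$f_J=0$. Since $D_if=\sum_{J\ni i}f_J$, we get
$\sum_i\|D_if\|^2=\sum_J|J|\,\|f_J\|^2\le j\|f\|^2$.
\end{proof}

\begin{lemma}[Random part]\label{lem:rand}
The event \eqref{eq:event} has probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Define
\[
 z_i=(I+C/\tau)^{-1/2}x_i,\qquad T=\E\,z_i\otimes z_i=\tau C(C+\tau I)^{-1},
 \qquad Y_i=z_i\otimes z_i-T,
\]
and
\[
 W=\sum_{i=1}^nY_i=20\beta\,(C+\tau I)^{-1/2}(C_n-C)(C+\tau I)^{-1/2}.
\]
The inequality $\|W\|_\infty\le10\beta$ says that $\pm2(C_n-C)\preceq C+\tau I$, which is
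\eqref{eq:event}. Since $\|z_i\|_\hh\le1$, both $z_i\otimes z_i$ and $T$ lie between $0$ and
$I$, and $\tr T\le1$. Thus
\begin{equation}\label{eq:Y}
 \E Y_i=0,\qquad \|Y_i\|_\infty\le1,\qquad
 \E Y_i^2=\E\big[\|z_i\|_\hh^2\,z_i\otimes z_i\big]-T^2\preceq T\preceq\tau I,
\end{equation}
and, by independence, $\|W\|^2=\sum_i\tr\E Y_i^2\le n$.

\medskip\noindent[{\bf Moment recursion}].
Left multiplication by $Y_i$ is a self-adjoint contraction on $L^2$. For $h\in L^2$, the
function $E_ih$ does not depend on $x_i$. Integrating over $x_i$ first and using
\eqref{eq:Y}, we find
\begin{equation}\label{eq:one}
 E_i(Y_iE_ih)=0,\qquad
 \|Y_iE_ih\|^2=\scal{E_ih}{(\E Y_i^2)E_ih}\le\tau\|h\|^2 .
\end{equation}
Let $j\ge2$, $f=W^{j-1}$ and $g=W^j$. Both are sums of products of at most $j$ of the $Y_i$,
so both have degree at most $j$. In the $i$-th term of $\|g\|^2=\sum_i\scal g{Y_if}$,
substitute $f=E_if+D_if$ and $g=E_ig+D_ig$. The term $\scal{E_ig}{Y_iE_if}$ vanishes by
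\eqref{eq:one}, which leaves
\begin{align*}
 \|g\|^2
 &=\sum_i\scal{D_ig}{Y_iE_if}+\sum_i\scal{Y_iE_ig}{D_if}+\sum_i\scal{D_ig}{Y_iD_if}\\
 &\le\big(\sqrt j\sqrt{n\tau}+\sqrt{n\tau}\sqrt j+j\big)\,\|g\|\,\|f\| .
\end{align*}
Here each sum was bounded by Cauchy--Schwarz, followed by Lemma~\ref{lem:deg} and
\eqref{eq:one}. Hence
\begin{equation}\label{eq:rec}
 \|W^j\|\le\big(2\sqrt{jn\tau}+j\big)\,\|W^{j-1}\| .
\end{equation}

\medskip\noindent[{\bf Tail bound}].
Let $m=\lfloor\beta\rfloor\ge1$. For $j\le m$, the factor in \eqref{eq:rec} is
$\sqrt{80j\beta}+j\le10\sqrt{j\beta}$. As $W$ is self-adjoint and $\|W\|^2\le n$,
\[
 \E\|W\|_\infty^{2m}\le\|W^m\|^2\le n\,(100\beta)^{m-1}\,m!\,.
\]
Moreover $m!\le m^{m+1}e^{1-m}$, because $\sum_{j<m}\log j\le\int_1^m\log s\,ds$.
Markov's inequality and $\beta-1<m\le\beta$ now give
\[
 \mathbb P\big(\|W\|_\infty>10\beta\big)
 \le\frac n{100}\,\frac{m!}{\beta^{m+1}}
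 \le\frac n{100}\,e^{2-\beta}=\frac{e^2}{100}\,\delta<\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rand} we may assume \eqref{eq:event}. For $\alpha>0$,
Lemma~\ref{lem:det} gives \eqref{eq:sharp}. We have $\theta_k\le(3+\frac{40}9)t_k\le8t_k$,
and a minimum is at most a weighted average, so
\[
 \min\{\sigma_j,\theta_k\}
 \le\frac{t_k}{\sigma_j+t_k}\,\sigma_j+\frac{\sigma_j}{\sigma_j+t_k}\,8t_k
 =9t_k\,\frac{\sigma_j}{\sigma_j+t_k}.
\]
Raise this to the power $\alpha$ and take $\ell^p$ norms. Since $9^\alpha\le3$, we obtain
\eqref{eq:main}. For $\alpha=0$, the left side of \eqref{eq:main} is at most
$\|P_{S_\rho}\|_p\le\|C^0\|_p$, whether $C^0$ is read as $I$ or as $P_{S_\rho}$, so the
inequality is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
The $p$-th power of the right side of \eqref{eq:sharp} is at most
\[
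 \int_0^\infty\min\{Qs^{-r},\theta_k\}^{\alpha p}\,ds
 =\frac{r\alpha p}{r\alpha p-1}\,Q^{1/r}\,\theta_k^{\alpha p-1/r},
\]
and $\theta_k\le3Qk^{-r}+40\beta/n$.
\end{proof}

\section{Applications of subspace learning}\label{sec:apps}

Both applications treated by \citet{rcr} can be read off \eqref{eq:sharp}. In each,
$\rho$ is the law of the data after a feature map into the unit ball of $\hh$.

\subsection{Kernel PCA}

Take $\alpha=\frac12$ and $p=2$. With probability at least $1-\delta$, for all $k\le n$,
\[
 \E_{x\sim\rho}\|x-P_{\hat S_n^k}x\|_\hh^2\le\sum_{j\ge1}\min\{\sigma_j,\theta_k\}.
\]
If $\sigma_j\le Qj^{-r}$ with $r>1$ and $k\ge(n/\beta)^{1/r}$, this is
$O\big((\beta/n)^{1-1/r}\big)$.

\subsection{Support estimation}

The analysis of spectral support estimation calls for $p=\infty$, where
\eqref{eq:sharp} gives $d_{\alpha,\infty}(S_\rho,\hat S_n^k)\le\theta_k^\alpha$. Since
$\tr C\le1$ forces $\sigma_{n+1}\le1/n$, the span of all the samples satisfies
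$d_{\alpha,\infty}(S_\rho,\hat S_n^n)\le(43\beta/n)^\alpha$ with probability at least
$1-\delta$, whatever the spectrum.

\section{Discussion}\label{sec:disc}

The table lists what each proof needs at its two stages.

\begin{center}
\begin{tabular}{p{2.9cm}|p{6.3cm}|p{5.4cm}}
 & \citet{rcr} & This paper\\ \hline
 Comparing $C_n$ with $C$
 & Operator Bernstein inequality, cited. Its proof uses Lieb's theorem, the trace Laplace
   transform, an intrinsic-dimension refinement, and an extension from matrices to
   operators.
 & Lemma~\ref{lem:deg}, Cauchy--Schwarz and Markov, with every step written out.\\ \hline
 Passing to $d_{\alpha,p}$
 & A three-factor decomposition and the Cordes inequality, cited.
 & Min--max and scalar Jensen.
\end{tabular}
\end{center}

\noindent{\bf Other proofs}.
\citet{ssrr} analyze Nystr\"om kernel PCA with the same factorization as \citet{rcr}.
The reconstruction bounds of \citet{rw} and \citet{mw} assume sub-Gaussian behavior
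relative to the covariance, which boundedness does not provide.

One could also keep the original proof and change its concentration input. Sharper
intrinsic-dimension inequalities are available \citep{mr}, again through operator moment
generating functions. Lieb's theorem can be avoided by symmetrization and the
Golden--Thompson inequality \citep{oliveira}, by exchangeable pairs and a mean value trace
inequality \citep{mjcft}, or by symmetrization and a matrix Khintchine inequality
\citep{tropp16}. Each of these three needs a trace inequality to reorder non-commuting
factors, and the last two are stated in terms of the ambient dimension. The proof of
\eqref{eq:rec} only ever multiplies on the left, so nothing has to be reordered. It treats
both tails at once, and the starting value $\E\|W\|_2^2\le n$ takes the place of the
dimension.

\medskip\noindent{\bf Origin of the ideas}.
The bound \eqref{eq:main}, and its reduction to the normalized deviation $W$, are due to
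\citet{rcr}. Moment bounds of the kind implied by \eqref{eq:rec} are known as
non-commutative Rosenthal inequalities \citep{jz,mjcft}, and we claim no new concentration
estimate. The Jensen step in Lemma~\ref{lem:det} is known as the H\"older--McCarthy
inequality.

Treating a random matrix as a multiplication operator on functions of low degree is the
method of \citet{heidary} for sparse embeddings and of \citet{bknpw} for Gaussian series.
Both work with creation and annihilation operators in a basis of orthogonal polynomials.
The latter authors remark on other coefficient distributions, and announce Bernstein-type
inequalities by operator methods as forthcoming work. The three sums leading to
\eqref{eq:rec} are the analogue, for classical independence, of the creation, annihilation
and diagonal parts behind Voiculescu's inequality for free sums \citep{voiculescu,jpx}.
Our contribution is to carry out this splitting with $E_i$ and $D_i$ alone, for an
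arbitrary bounded distribution, and to combine it with Lemma~\ref{lem:det}. Together these
two steps lose little enough to recover the original constants $3$ and $9$.

{\small
\begin{thebibliography}{99}

\bibitem[Bandeira et~al.(2026)]{bknpw}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang.
Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem[Blanchard et~al.(2007)]{bbz}
G.~Blanchard, O.~Bousquet and L.~Zwald.
Statistical properties of kernel principal component analysis.
\emph{Machine Learning}, 66:259--294, 2007.

\bibitem[De~Vito et~al.(2010)]{drt}
E.~De~Vito, L.~Rosasco and A.~Toigo.
Spectral regularization for support estimation. In \emph{NIPS}, 2010.

\bibitem[Efron and Stein(1981)]{es}
B.~Efron and C.~Stein. The jackknife estimate of variance.
\emph{Ann. Statist.}, 9:586--596, 1981.

\bibitem[Heidary(2026)]{heidary}
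D.~Heidary. SparseStack is an optimal oblivious subspace embedding.
arXiv:2609.02978, 2026.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem[Junge et~al.(2007)]{jpx}
M.~Junge, J.~Parcet and Q.~Xu. Rosenthal type inequalities for free chaos.
\emph{Ann. Probab.}, 35:1374--1437, 2007.

\bibitem[Junge and Zeng(2013)]{jz}
M.~Junge and Q.~Zeng. Noncommutative Bennett and Rosenthal inequalities.
\emph{Ann. Probab.}, 41, 2013. arXiv:1111.1027.

\bibitem[Mackey et~al.(2014)]{mjcft}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell and J.~A. Tropp.
Matrix concentration inequalities via the method of exchangeable pairs.
\emph{Ann. Probab.}, 42:906--945, 2014.

\bibitem[Martinez-Taboada and Ramdas(2026)]{mr}
D.~Martinez-Taboada and A.~Ramdas.
Intrinsic dimension concentration inequalities for self-adjoint operators.
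arXiv:2602.13465, 2026.

\bibitem[Milbradt and Wahl(2019)]{mw}
C.~Milbradt and M.~Wahl. High-probability bounds for the reconstruction error of PCA.
arXiv:1909.10787, 2019.

\bibitem[Minsker(2017)]{minsker}
S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators.
\emph{Statist. Probab. Lett.}, 127:111--119, 2017. arXiv:1112.5448.

\bibitem[Oliveira(2010)]{oliveira}
R.~I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson.
\emph{Electron. Commun. Probab.}, 15:203--212, 2010.

\bibitem[Rei\ss{} and Wahl(2016)]{rw}
M.~Rei\ss{} and M.~Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA.
arXiv:1609.03779, 2016.

\bibitem[Rudi et~al.(2014)]{rcr}
A.~Rudi, G.~D. Canas and L.~Rosasco. On the sample complexity of subspace learning.
arXiv:1408.5032, 2014. Extended version of a paper in \emph{NIPS}, 2013.

\bibitem[Sch\"olkopf et~al.(1997)]{ssm}
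B.~Sch\"olkopf, A.~Smola and K.-R. M\"uller. Kernel principal component analysis.
In \emph{ICANN}, 1997.

\bibitem[Shawe-Taylor et~al.(2005)]{swck}
J.~Shawe-Taylor, C.~K.~I. Williams, N.~Cristianini and J.~Kandola.
On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA.
\emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem[Sterge et~al.(2019)]{ssrr}
N.~Sterge, B.~Sriperumbudur, L.~Rosasco and A.~Rudi.
Gain with no pain: efficient kernel-PCA by Nystr\"om sampling. arXiv:1907.05226, 2019.

\bibitem[Tropp(2015)]{tropp15}
J.~A. Tropp. An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8, 2015. arXiv:1501.01571.

\bibitem[Tropp(2016)]{tropp16}
J.~A. Tropp. The expected norm of a sum of independent random matrices: an elementary
approach. In \emph{High Dimensional Probability VII}, 2016.

\bibitem[Voiculescu(1998)]{voiculescu}
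D.~Voiculescu. A strengthened asymptotic freeness result for random matrices with
applications to free entropy. \emph{Int. Math. Res. Not.}, 1998.

\end{thebibliography}
}

\end{document}
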